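\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\calL{\mathcal L}
\def\calD{\mathcal D}
\def\calP{\mathcal P}
\def\1{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Positive semigroups and time-varying delays]{A dual inverse estimate for positive semigroups and robustness of input-to-state stability under time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93C28, 93C43, 93D25, 47D06, 47B65}
\keywords{Positive semigroups. Time-varying delay. Input-to-state stability. Small-gain condition. Desch--Schappacher perturbations}

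\begin{document}

\begin{abstract}
This paper concerns exponentially stable positive semigroups on Banach lattices whose generator $A$ is perturbed by a positive admissible operator $P$ acting through a bounded time-varying delay. In finite dimensions, input-to-state stability (ISS) is equivalent to the small-gain condition $r(R(0,A_{-1})P)<1$, whatever the delay. We show that this fails in infinite dimensions. The equivalence does hold if the adjoint resolvent satisfies a relaxed lower estimate on the positive cone, as it does for analytic semigroups and on $AM$-spaces. On $L^1$-spaces this estimate characterizes the semigroups for which the equivalence holds for all $P$. If it is violated there, some bounded positive perturbations of arbitrarily small gain produce exponential growth for a generic small continuous delay of a suitable period. On $L^p$-spaces, $1\le p<\infty$, and for delays increasing at rate at most $d<1$, the condition $r(R(0,A_{-1})P)<(1-d)^{1/p}$ gives ISS, and this constant is optimal. The results are applied to a renewal equation and to a Fokker--Planck equation.
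\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}
We study the input-to-state stability of the delay equation
\begin{align}\label{system}
\dot z(t)=A_{-1}z(t)+Pz(t-\tau(t))+Bu(t),\quad t>0,\qquad z|_{[-h,0]}=\varphi .
\end{align}
Here $A$ generates a positive C$_0$-semigroup $\T=(T(t))_{t\ge0}$ on a Banach lattice $X$, with growth bound $\omega_0(A)$. The extrapolation space $X_{-1}$ carries the extended semigroup $(T_{-1}(t))_{t\ge0}$ with generator $A_{-1}$. It is ordered by the closure $X_{-1,+}$ of $X_+$, and $X\cap X_{-1,+}=X_+$, see \cite[Prop.~2.3]{BJVW}.

Let $Y$ be a Banach space and $1\le\nu<\infty$. An operator $D\in\calL(Y,X_{-1})$ is \emph{$L^\nu$-admissible} if $\int_0^tT_{-1}(t-s)Df(s)\,ds\in X$ for all $t>0$ and $f\in L^\nu(\R_+;Y)$. This integral is then a continuous $X$-valued function of $t$, and
\begin{align}\label{adm}
\Big\Vert\int_0^tT_{-1}(t-s)Df(s)\,ds\Big\Vert\le\kappa_L\Vert f\Vert_{L^\nu(0,t;Y)},\qquad 0\le t\le L,
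\end{align}
where $\kappa_L$ can be taken independent of $L$ if $\omega_0(A)<0$, see \cite{Weiss}. The following assumptions are in force throughout:
\begin{itemize}
\item $P\in\calL(X,X_{-1})$ is positive and $L^\nu$-admissible for some $\nu\in[1,\infty)$. We call such an operator a \emph{positive Desch--Schappacher perturbation}. Every positive $P\in\calL(X)$ is one.
\item $U$ is a Banach space and $B\in\calL(U,X_{-1})$ is $L^q$-admissible, where $q\in[1,\infty)$.
\item $h>0$, $\varphi\in C([-h,0];X)$, and $\tau$ belongs to the set $\calD_h$ of measurable functions $\R_+\to[0,h]$.
\end{itemize}
A \emph{solution} of \eqref{system} is a function $z\in C([-h,\infty);X)$ that extends $\varphi$ and satisfies
\begin{align}\label{mild}
z(t)=T(t)z(0)+\int_0^tT_{-1}(t-s)\big[Pz(s-\tau(s))+Bu(s)\big]\,ds,\qquad t\ge0 .
\end{align}

\begin{definition}\label{Def-ISS}
System \eqref{system} is \emph{$eL^q$-ISS uniformly over} $\calD\subset\calD_h$ if there are $N,\mu,G>0$ such that
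\begin{align*}
\Vert z(t)\Vert\le Ne^{-\mu t}\Vert\varphi\Vert_\infty+G\Vert u\Vert_{L^q(\R_+;U)}
\end{align*}
for all $t\ge0$, all $\varphi$ and $u$, and all $\tau\in\calD$. If $\calD=\{\tau\}$, we say that it is $eL^q$-ISS \emph{for the delay} $\tau$.
\end{definition}

The case $\tau=0$ was studied by El Gantouh, Liu, Lu and Cao \cite{ELLC}. Their starting point is the inverse estimate
\begin{align}\label{inverse}
\Vert R(\la,A)x\Vert\ge c\Vert x\Vert,\qquad x\in X_+,
\end{align}
which goes back to \cite{BaRo,Arendt} and holds for Markov semigroups on $L^1$. They show that it makes every positive control operator $L^1$-admissible. They also show that $eL^q$-ISS is equivalent to
\begin{align}\label{SG}
\omega_0(A)<0\qquad\text{and}\qquad r(R(0,A_{-1})P)<1,
\end{align}
provided that \eqref{inverse} holds or, more generally, that the perturbed semigroup has spectrum determined growth \cite[Thm.~3.1, Prop.~3.3]{ELLC}. We ask whether this criterion survives a time-varying delay, and whether an estimate like \eqref{inverse} decides the matter.

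There are good reasons to expect that the delay is harmless. For matrices, \eqref{SG} is equivalent to stability under any bounded time-varying delay \cite{AitRami,LYW,FCJ}; see \cite{Briat} for an input-output approach. On Banach lattices, the insensitivity of positive systems to constant delays goes back to \cite{KeNa}, and stability radii of positive delay systems are treated in \cite{AnhSon,DeKa}. For general evolution equations, time-varying delays can be handled by a smallness condition on the norm of the delayed term, as in \cite{CoPi}. Such a condition is far more restrictive than \eqref{SG}. On the negative side, small constant delays can destabilize hyperbolic systems that are not positive \cite{Datko}. Closest to the present paper is the work of Mazanti and Mesquita \cite[Sect.~5]{MaMe}. They show that, for difference equations with a time-dependent delay, a spectral radius less than one does not ensure exponential stability in $L^p$.

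We show that \eqref{inverse} does not protect against time-varying delays, whereas a relaxed form of the same estimate for the \emph{adjoint} does. It requires that for all $t,\eps>0$ there be $M>0$ with
\begin{align}\label{D}\tag{D}
\Vert T(t)'\psi\Vert\le M\Vert R(\la,A)'\psi\Vert+\eps\Vert\psi\Vert,\qquad\psi\in X'_+ .
\end{align}
Our results are as follows.
\begin{itemize}
\item On any Banach lattice, \eqref{D} makes \eqref{SG} equivalent to $eL^q$-ISS for every bounded measurable delay (Theorem \ref{Thm-robust}). The same holds without \eqref{D} if $P$ is a compact positive operator followed by a positive admissible one.
\item If $X$ is an $AL$-space and $\omega_0(A)<0$, then \eqref{D} is also necessary for this equivalence to hold for all $P$. When \eqref{D} fails, a single bounded positive $P$, whose gain can be prescribed arbitrarily small, is destabilized by arbitrarily small continuous periodic delays (Theorem \ref{Thm-loss} and Corollary \ref{Cor-char}).
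\item If $X$ is an $L^p$-space, $1\le p<\infty$, $\omega_0(A)<0$, and $\tau$ increases at rate at most $d<1$, then $r(R(0,A_{-1})P)<(1-d)^{1/p}$ implies $eL^q$-ISS (Theorem \ref{Thm-rate}). No larger constant works for all semigroups (Proposition \ref{Prop-sharp}).
\end{itemize}
To our knowledge, neither the failure of \eqref{SG} for bounded positive perturbations nor a characterization of the semigroups that exclude it has been obtained before. We do not know whether \eqref{D} is necessary on $L^p$ for $1<p<\infty$.

Outline of the paper: Section \ref{Sec:2} translates \eqref{D} into an order inequality and verifies it for several classes of semigroups. The stability results are proved in Section \ref{Sec:3} and the instability results in Section \ref{Sec:4}. Section \ref{Sec:5} contains the applications.

\medskip
{\bf Notation and terminology:} Banach lattices are real, and are complexified when spectra are considered; see \cite{Schaefer} for their theory. We write $x^+=x\vee0$, $\calL_+$ for the positive operators, $r(\cdot)$ for the spectral radius, and a prime for duals and adjoints. An $AL$-space is a Banach lattice whose norm is additive on the positive cone. By Kakutani's theorem these are the $L^1$-spaces. The segment $z_t\in C([-h,0];X)$ is defined by $z_t(s)=z(t+s)$.

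For $\la>\omega_0(A)$, both $R(\la,A_{-1})$ and its restriction $R(\la,A)$ are denoted by $R_\la$. The Laplace representation of the resolvent gives
\begin{align}\label{Laplace}
R_\la b=e^{-\la t}T(t)R_\la b+\int_0^te^{-\la s}T_{-1}(s)b\,ds,\qquad b\in X_{-1},\ t\ge0 .
\end{align}
If $\omega_0(A)<0$, we put $R:=R_0$ and $M_0:=\sup_{t\ge0}\Vert T(t)\Vert$. In that case
\begin{align}\label{excessive}
0\le T(t)Rb\le Rb,\qquad 0\le\int_0^tT_{-1}(s)b\,ds\le Rb,\qquad b\in X_{-1,+}.
\end{align}

\section{A dual inverse estimate}\label{Sec:2}
In this section we examine the condition on the semigroup, without reference to delays.

\begin{definition}
We say that $A$ \emph{satisfies} \eqref{D} if, for some $\la>\omega_0(A)$ and all $t,\eps>0$, inequality \eqref{D} holds with a constant $M=M(t,\eps)$.
\end{definition}

The norms $\psi\mapsto\Vert R_\la'\psi\Vert$ are mutually equivalent by the resolvent identity. Hence the choice of $\la$ is irrelevant, and adding a real constant to $A$ does not affect the condition. The next lemma shows that \eqref{D} is a Harnack-type inequality with a small remainder.

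\begin{lemma}\label{Lem-order}
Let $\omega_0(A)<0$. Then the following assertions are equivalent:
\begin{itemize}
\item[(i)] $A$ satisfies \eqref{D}.
\item[(ii)] For all $t,\eps>0$ there is $M>0$ such that every $x\in X_+$ admits $v\in X_+$ with
\begin{align*}
\Vert v\Vert\le M\Vert x\Vert\qquad\text{and}\qquad\Vert(T(t)x-Rv)^+\Vert\le\eps\Vert x\Vert .
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
Assume (ii). For $\psi\in X'_+$ and $x\in X_+$ with $\Vert x\Vert\le1$ we get $\langle T(t)x,\psi\rangle\le M\Vert R'\psi\Vert+\eps\Vert\psi\Vert$. The supremum over such $x$ gives (i).

Conversely, let \eqref{D} hold with $\la=0$, and let $x\in X_+$ be a unit vector. Consider the convex set
\begin{align*}
Q:=\{Rv+e-y:\ v,y\in X_+,\ e\in X,\ \Vert v\Vert\le M,\ \Vert e\Vert\le\eps\}.
\end{align*}
If $T(t)x\notin\overline Q$, there is $\psi\in X'$ with $\langle T(t)x,\psi\rangle>\sup_Q\psi$. Since $-X_+\subset Q$, the functional $\psi$ is positive. Thus $\sup_Q\psi=M\Vert R'\psi\Vert+\eps\Vert\psi\Vert$, which contradicts \eqref{D}. Therefore $T(t)x\in\overline Q$, and (ii) holds with $2\eps$ in place of $\eps$.
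\end{proof}

\begin{proposition}\label{Prop-classes}
The operator $A$ satisfies \eqref{D} in each of the following cases:
\begin{itemize}
\item[(i)] $\T$ is continuous on $(0,\infty)$ in the operator norm, for instance analytic or compact.
\item[(ii)] $\{T(t)x:0\le t\le1\}$ is order bounded for every $x\in X$. This is automatic if $X$ is an $AM$-space, such as $C(K)$ or $C_0(\Omega)$.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume $\omega_0(A)<0$ and use Lemma \ref{Lem-order}. Let $x\in X_+$.

(i) Choose $\eta>0$ with $\Vert T(s)-T(t)\Vert\le\eps$ for $s\in[t,t+\eta]$. Then $T(t)x$ is within $\eps\Vert x\Vert$ of $\eta^{-1}\int_t^{t+\eta}T(s)x\,ds$, and this vector is dominated by $R(x/\eta)$.

(ii) By \cite[Thm.~4.1]{GK}, if all orbits of a family of bounded operators into a Banach lattice are order bounded, then the orbit of $x$ has an order bound of norm at most $M\Vert x\Vert$, with $M$ independent of $x$. So $T(s)x\le v$ on $[0,1]$ with $\Vert v\Vert\le M\Vert x\Vert$. Averaging as in \cite[Thm.~3.1]{GK}, we obtain for $0<t\le1$
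\begin{align*}
T(t)x=\frac1t\int_0^tT(t-s)T(s)x\,ds\le R(v/t).
\end{align*}
For $t>1$ it follows that $T(t)x\le T(t-1)Rv\le Rv$. Finally, compact subsets of an $AM$-space are order bounded \cite[Prop.~II.7.6]{Schaefer}.
\end{proof}

\begin{example}
Even on an $AL$-space, \eqref{D} does not imply norm continuity. On $X=\ell^1(\mathbb N;L^1(\R/\mathbb Z))$ let $(Af)_n=f_n''-nf_n'-f_n$. For $f\in X_+$ let $\bar f$ be the sequence of the mean values of the $f_n$, so that $\Vert\bar f\Vert=\Vert f\Vert$ and $R\bar f=\bar f$. If $C_t$ is the maximum of the periodic heat kernel at time $t$, then $T(t)f\le R(C_t\bar f)$. Hence \eqref{D} holds. The eigenvalues $-1-4\pi^2-2\pi in$ of $A$ show that $\T$ is nowhere norm continuous.
\end{example}

\section{Robustness of ISS under time-varying delays}\label{Sec:3}
We begin with well-posedness and a comparison principle. For a continuous $X$-valued function $y$ on $[-h,L]$ or $[-h,\infty)$, put $F_\tau y:=0$ on $[-h,0]$ and
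\begin{align*}
(F_\tau y)(t):=\int_0^tT_{-1}(t-s)Py(s-\tau(s))\,ds,\qquad t\ge0 .
\end{align*}
We call $y$ a \emph{subsolution} if $y(t)\le T(t)y(0)+(F_\tau y)(t)$ for $t\ge0$, and a \emph{supersolution} if the reverse inequality holds.

\begin{lemma}\label{Lem-basic}
Let $L>0$ and $\tau\in\calD_h$.
\begin{itemize}
\item[(i)] $I-F_\tau$ has a positive inverse on $C([-h,L];X)$, whose norm is bounded independently of $\tau$.
\item[(ii)] System \eqref{system} has a unique solution $z$, and there is $C_L$, independent of $\tau$, $\varphi$ and $u$, with
\begin{align*}
\sup_{-h\le t\le L}\Vert z(t)\Vert\le C_L\big(\Vert\varphi\Vert_\infty+\Vert u\Vert_{L^q(0,L;U)}\big).
\end{align*}
Moreover, $z(t+\cdot)$ is the solution for the data $z_t$, $u(t+\cdot)$ and $\tau(t+\cdot)$.
\item[(iii)] Let $u=0$. A subsolution that lies below $\varphi$ on $[-h,0]$ lies below $z$ everywhere, and symmetrically for supersolutions. If $\varphi\ge0$, then $z(t+s)\ge T(s)z(t)\ge0$ for all $t,s\ge0$.
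\end{itemize}
\end{lemma}
\begin{proof}
The operator $F_\tau$ is positive because $X\cap X_{-1,+}=X_+$. Consider the norm $\Vert y\Vert_\omega:=\sup_te^{-\omega\max\{t,0\}}\Vert y(t)\Vert$, where $\omega>0$. Since $\Vert y(s-\tau(s))\Vert\le e^{\omega s}\Vert y\Vert_\omega$, estimate \eqref{adm} gives
\begin{align*}
\Vert F_\tau y\Vert_\omega\le\kappa_L(\nu\omega)^{-1/\nu}\Vert y\Vert_\omega .
\end{align*}
For large $\omega$ the Neumann series yields (i). Equation \eqref{mild} reads $(I-F_\tau)z=f$, where $f=\varphi$ on $[-h,0]$ and $f(t)=T(t)\varphi(0)+\int_0^tT_{-1}(t-s)Bu(s)\,ds$ for $t\ge0$. The translation property follows by splitting the integral in \eqref{mild}. The other assertions now follow from (i).
\end{proof}

\begin{lemma}\label{Lem-reduction}
Let $\calD\subset\calD_h$ be invariant under left translations. Assume that there is $L>0$ such that $\Vert z_L\Vert_\infty\le\frac12\Vert\varphi\Vert_\infty$ whenever $\tau\in\calD$, $\varphi\ge0$ and $u=0$. Then \eqref{system} is $eL^q$-ISS uniformly over $\calD$.
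\end{lemma}
\begin{proof}
By comparison with the histories $\pm|\varphi|$, the assumption extends to all $\varphi$. By linearity and Lemma \ref{Lem-basic}(ii), every solution with $\tau\in\calD$ satisfies
\begin{align*}
\Vert z_{(n+1)L}\Vert_\infty\le\tfrac12\Vert z_{nL}\Vert_\infty+C_L\Vert u\Vert_{L^q}.
\end{align*}
Hence $\Vert z_{nL}\Vert_\infty\le2^{-n}\Vert\varphi\Vert_\infty+2C_L\Vert u\Vert_{L^q}$. Lemma \ref{Lem-basic}(ii) covers the intermediate times.
\end{proof}

The small-gain condition is always necessary.

\begin{proposition}\label{Prop-nec}
If \eqref{system} is $eL^q$-ISS for one delay $\tau\in\calD_h$, then \eqref{SG} holds.
\end{proposition}
\begin{proof}
Let $u=0$, and identify vectors with constant functions. For $\varphi=x\in X_+$ we have $0\le T(t)x\le z(t)$. Hence $\omega_0(A)<0$.

Suppose that $r_0:=r(RP)\ge1$. The spectral radius of a positive operator belongs to its spectrum \cite[Prop.~V.4.1]{Schaefer}, and is therefore an approximate eigenvalue. Take unit vectors $\zeta_n$ with $e_n:=|RP\zeta_n-r_0\zeta_n|\to0$, and put $y_n:=RP|\zeta_n|$. Then $|\zeta_n|\le y_n+e_n$, so $\liminf\Vert y_n\Vert\ge1$. By \eqref{Laplace},
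\begin{align*}
y_n=T(t)y_n+(F_\tau|\zeta_n|)(t)\le T(t)y_n+(F_\tau y_n)(t)+(F_\tau e_n)(t).
\end{align*}
Let $z^n$ be the solution with history $y_n$. Lemma \ref{Lem-basic}(i) gives $y_n\le z^n+(I-F_\tau)^{-1}F_\tau e_n$. Fixing $t$ with $Ne^{-\mu t}\le\frac12$, we obtain $\Vert y_n\Vert\le\frac12\Vert y_n\Vert+o(1)$, a contradiction.
\end{proof}

We come to the main result of this section. Step 1 of its proof is the comparison argument familiar from finite dimensions \cite{AitRami,LYW}. There it applies to every history. Here it applies only to histories dominated by a vector of the form $Rb$, and the role of \eqref{D} is to make this enough.

\begin{theorem}\label{Thm-robust}
Assume that one of the following conditions holds:
\begin{itemize}
\item[(a)] $A$ satisfies \eqref{D}.
\item[(b)] $P=D\Lambda$, where $Y$ is a Banach lattice, $\Lambda\in\calL_+(X,Y)$ is compact, and $D\in\calL_+(Y,X_{-1})$ is $L^\nu$-admissible.
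\end{itemize}
Then, for every $h>0$, the following assertions are equivalent:
\begin{itemize}
\item[(i)] $\omega_0(A)<0$ and $r(R(0,A_{-1})P)<1$.
\item[(ii)] System \eqref{system} is $eL^q$-ISS uniformly over $\calD_h$.
\item[(iii)] System \eqref{system} is $eL^q$-ISS for some delay $\tau\in\calD_h$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{Prop-nec}, only (i)$\implies$(ii) needs a proof. We take $u=0$ and $\varphi\ge0$. All constants below are independent of $\tau\in\calD_h$ and of $\varphi$.

\emph{Step 1.} We show that there are $N_0,\mu>0$ such that, for every $b\in X_{-1,+}$,
\begin{align}\label{step1}
0\le\varphi\le Rb\quad\implies\quad\Vert z(t)\Vert\le N_0e^{-\mu t}\Vert Rb\Vert\quad(t\ge-h).
\end{align}
We have $R_{-\mu}=(I+\mu R_{-\mu})R$ for $0<\mu<-\omega_0(A)$. By upper semicontinuity of the spectral radius, we can fix such a $\mu$ with $r(e^{\mu h}R_{-\mu}P)<1$. Put
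\begin{align*}
w:=(I-e^{\mu h}R_{-\mu}P)^{-1}R_{-\mu}b .
\end{align*}
Then $w\ge Rb$ and $\Vert w\Vert\le N_0\Vert Rb\Vert$, with $N_0$ independent of $b$. Moreover, $w=R_{-\mu}(b+e^{\mu h}Pw)$. Hence \eqref{Laplace} shows that $y(t):=e^{-\mu t}w$ satisfies
\begin{align*}
y(t)=T(t)w+\int_0^tT_{-1}(t-s)e^{-\mu s}(b+e^{\mu h}Pw)\,ds\ge T(t)y(0)+(F_\tau y)(t).
\end{align*}
Thus $y$ is a supersolution with $y\ge\varphi$ on $[-h,0]$, and \eqref{step1} follows.

\emph{Step 2.} We find $L>h$ and $M_1>0$ such that, whenever $\Vert\varphi\Vert_\infty\le1$, there is $b\in X_{-1,+}$ with
\begin{align}\label{step2}
\Vert Rb\Vert\le M_1\qquad\text{and}\qquad\Vert(z(t)-Rb)^+\Vert\le\tfrac12\quad(L-h\le t\le L).
\end{align}

In case (a), let $L:=h+1$ and choose $\eta\in(0,\frac12]$ with $\kappa_L(2\eta)^{1/\nu}C_L\le\frac14$. Apply Lemma \ref{Lem-order}, with time $\eta$ and $\eps:=(4M_0C_L)^{-1}$, to the vectors $z(k\eta)$ for the integers $0\le k\le L/\eta$. We obtain $v_k\in X_+$ with $\Vert v_k\Vert\le MC_L$ such that $e_k:=(T(\eta)z(k\eta)-Rv_k)^+$ has norm at most $(4M_0)^{-1}$. Put $b:=\sum_kv_k$, so that $\Vert b\Vert\le(1+L/\eta)MC_L$. Given $t\in[1,L]$, choose $k$ with $\eta\le t-k\eta<2\eta$. By \eqref{excessive},
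\begin{align*}
z(t)&=T(t-k\eta-\eta)T(\eta)z(k\eta)+\int_{k\eta}^tT_{-1}(t-s)Pz(s-\tau(s))\,ds\\
&\le Rb+T(t-k\eta-\eta)e_k+\int_{k\eta}^tT_{-1}(t-s)Pz(s-\tau(s))\,ds .
\end{align*}
Each of the last two terms has norm at most $\frac14$. This proves \eqref{step2}.

In case (b), choose $L>h$ with $\Vert T(t)\Vert\le\frac14$ for $t\ge L-h$. Let $y_1,\dots,y_m$ be an $\eps$-net of $\{\Lambda x:\Vert x\Vert\le C_L\}$, and put $\bar y:=\sum_i|y_i|$ and $b:=D\bar y$. Then $\Vert(\Lambda x-\bar y)^+\Vert\le\eps$ for $\Vert x\Vert\le C_L$. By \eqref{excessive},
\begin{align*}
z(t)\le Rb+T(t)\varphi(0)+\int_0^tT_{-1}(t-s)D\big(\Lambda z(s-\tau(s))-\bar y\big)^+ds .
\end{align*}
By \eqref{adm}, the integral has norm at most $\frac14$ on $[0,L]$ once $\eps$ is small. This proves \eqref{step2} again.

\emph{Step 3.} Let $S_n$ be the supremum of $\Vert z_{nL}\Vert_\infty$ over all $\tau\in\calD_h$ and $\varphi\ge0$ with $\Vert\varphi\Vert_\infty\le1$. With $b$ from Step 2, split
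\begin{align*}
z_L=(z_L\wedge Rb)+(z_L-Rb)^+
\end{align*}
into two positive continuous histories, and restart the equation at time $L$. By \eqref{step1} and \eqref{step2},
\begin{align*}
S_{n+1}\le N_0M_1e^{-\mu(nL-h)}+\tfrac12S_n .
\end{align*}
Hence $S_n\to0$, and Lemma \ref{Lem-reduction} completes the proof.
\end{proof}

\begin{remark}
By Proposition \ref{Prop-classes}, the theorem covers all positive analytic semigroups with all positive admissible perturbations, including boundary perturbations, on an arbitrary Banach lattice. Neither compactness nor regularity of the delay is needed. The constants $N,\mu,G$ may depend on $h$.
\end{remark}

On $L^p$-spaces one can dispense with (a) and (b) by limiting the rate at which the delay increases. For $0\le d<1$ let
\begin{align*}
\calD_{h,d}:=\{\tau\in\calD_h:\ \tau(t)-\tau(s)\le d(t-s)\ \text{ for all }0\le s\le t\}.
\end{align*}
The next proof combines the known $L^p$-gain $(1-d)^{-1/p}$ of such delays, see \cite[Sect.~4.3]{Briat}, with the lattice convolution estimate that underlies the proof of Weis's stability theorem \cite{Weis} given in \cite{MS}.

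\begin{theorem}\label{Thm-rate}
Let $X=L^p(\Omega)$ with $1\le p<\infty$, and let $0\le d<1$. If $\omega_0(A)<0$ and
\begin{align*}
r(R(0,A_{-1})P)<(1-d)^{1/p},
\end{align*}
then \eqref{system} is $eL^q$-ISS uniformly over $\calD_{h,d}$ for every $h>0$.
\end{theorem}
\begin{proof}
For an interval $I$ and $f\in L^p(I;X)$, define $[f]_I:=(\int_I|f(t)|^pdt)^{1/p}$ pointwise on $\Omega$. Since $f$ lives on a $\sigma$-finite part of $\Omega$, Fubini's theorem gives $\Vert[f]_I\Vert=\Vert f\Vert_{L^p(I;X)}$. Using a countable norming subset of $L^{p'}(I)$, one sees that
\begin{align}\label{sup}
[f]_I=\sup\Big\{\int_Ig(t)f(t)\,dt:\ \Vert g\Vert_{L^{p'}(I)}\le1\Big\}
\end{align}
in the lattice $X$, where $p'$ is the conjugate exponent.

Let $u=0$, $\varphi\ge0$, $\Vert\varphi\Vert_\infty\le1$, $\tau\in\calD_{h,d}$ and $L>0$. Put $w(s):=z(s-\tau(s))$, $Z:=[z]_{(0,L)}$ and $\gamma:=(1-d)^{-1/p}$. The preimage of an interval $J$ under $s\mapsto s-\tau(s)$ has measure at most $|J|/(1-d)$. The same then holds for Borel sets, and so
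\begin{align}\label{delaygain}
[w]_{(0,L)}\le\gamma\big([\varphi]_{(-h,0)}+Z\big).
\end{align}
For $g$ in the unit ball of $L^{p'}(0,L)$, Fubini's theorem in $X_{-1}$, \eqref{sup} and \eqref{excessive} give
\begin{align*}
\int_0^Lg(t)(F_\tau z)(t)\,dt=\int_0^LT_{-1}(a)P\Big(\int_0^{L-a}g(s+a)w(s)\,ds\Big)da\le RP[w]_{(0,L)}.
\end{align*}
Therefore
\begin{align*}
Z\le[T(\cdot)\varphi(0)]_{\R_+}+\gamma RP\big([\varphi]_{(-h,0)}+Z\big).
\end{align*}
Since $I-\gamma RP$ has a positive inverse, $\Vert Z\Vert$ is bounded independently of $L$, $\tau$ and $\varphi$. By \eqref{delaygain}, $\Vert w\Vert_{L^p(\R_+;X)}\le C$ with a uniform constant $C$.

By H\"older's inequality we may assume $\nu\ge p$. Let $\kappa$ be a constant for $P$ in \eqref{adm} that is independent of $L$. Then $S:=\sup_{[-h,L]}\Vert z\Vert$ satisfies
\begin{align*}
S\le M_0+\kappa\Vert w\Vert_{L^\nu(0,L;X)}\le M_0+\kappa C^{p/\nu}S^{1-p/\nu}.
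\end{align*}
Thus $z$ is bounded on $[-h,\infty)$, uniformly in $\tau$ and $\varphi$.

For small $\mu>0$, the pair $(A+\mu,e^{\mu h}P)$ also satisfies the hypotheses, and $t\mapsto e^{\mu t}z(t)$ is a subsolution for this pair. By comparison and the bound just proved, $e^{\mu t}\Vert z(t)\Vert$ is uniformly bounded. Lemma \ref{Lem-reduction} now applies.
\end{proof}

\section{Loss of ISS under time-varying delays}\label{Sec:4}
We first show that the constant in Theorem \ref{Thm-rate} is optimal. For $d=0$ this follows from Proposition \ref{Prop-nec}. For $0<d<1$ and $k>0$, consider
\begin{align}\label{transport}
\begin{cases}
\partial_tz(t,x)+\partial_xz(t,x)=-z(t,x)+k\,z\big(t-\tau(t),(1-d)x\big),&t>0,\ 0<x<1,\\
z(t,0)=z(t,1),&t>0,
\end{cases}
\end{align}
on $X=L^p(0,1)$. Extending functions periodically, we have $T(t)f=e^{-t}f(\cdot-t)$. The perturbation is the bounded operator $(Pf)(x)=kf((1-d)x)$, $0<x<1$. As in \cite[Sect.~5]{MaMe}, the growing solution will start from a power singularity.

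\begin{proposition}\label{Prop-sharp}
Let $1\le p<\infty$ and $0<d<1$. For system \eqref{transport} one has $r(RP)=k$. If $k>(1-d)^{1/p}$, then there is a smooth $1$-periodic delay with $0\le\tau\le d$ and $\dot\tau\le d$ for which some positive solution grows exponentially.
\end{proposition}
\begin{proof}
The positive operator $RP$ maps $X$ boundedly into $L^\infty(0,1)$, and $RP\1=k\1$. Hence $r(RP)=k$.

Put $\delta:=1-d$, and choose $\alpha\in(0,1/p)$ and $\omega>0$ with $k\delta^{-\alpha}e^{-\omega}>1+\omega$. For $\eps\in(0,\frac14)$ let $E:=[\eps,1-\eps]+\mathbb Z$ and
\begin{align*}
\phi(t):=(1+\omega)\int_{-\infty}^te^{-(1+\omega)(t-s)}\1_E(s)\,ds .
\end{align*}
As $\eps\to0$, $\phi$ tends to $1$ uniformly. Fix $\eps$ with $k\delta^{-\alpha}e^{-\omega}\min\phi\ge1+\omega$.

Let $\tau$ be the convolution of $s\mapsto d(s-\lfloor s\rfloor)$ with a smooth even probability density supported in $(-\eps,\eps)$. It has the stated properties, and $\tau(s)=ds$ on $[\eps,1-\eps]$. Let $g\in X$ be given by $g(y)=y^{-\alpha}\1_{(0,\eps)}(y)$ on $(0,1)$. We claim that
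\begin{align}\label{stretch}
P\big[g(\cdot-s+\tau(s))\big]\ge k\delta^{-\alpha}g(\cdot-s),\qquad s\in E .
\end{align}
By periodicity we may take $s\in[\eps,1-\eps]$, so that $s-\tau(s)=\delta s$. The right-hand side vanishes at $x\in(0,1)$ unless $x=s+y$ with $0<y<\eps$. At such a point the left-hand side equals $kg(\delta y)=k\delta^{-\alpha}g(y)$. This proves \eqref{stretch}.

The function $v(t):=e^{\omega t}\phi(t)g(\cdot-t)$ satisfies
\begin{align*}
v(t)=T(t)v(0)+\int_0^tT(t-s)\big[(1+\omega)e^{\omega s}\1_E(s)g(\cdot-s)\big]\,ds .
\end{align*}
By \eqref{stretch}, $\tau\le1$ and the choice of $\eps$, the bracket is dominated by $Pv(s-\tau(s))$. So $v$ is a subsolution. The solution with the same history dominates $v$, and hence grows at least like $e^{\omega t}$.
\end{proof}

For $p=1$, this example satisfies the inverse estimate \eqref{inverse}. Taking $d$ close to $1$ allows an arbitrarily small gain $k$.

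The main result of this section says that, on an $AL$-space, a loss of stability occurs for every semigroup that violates \eqref{D}. Such a semigroup has functionals that detect some orbit strongly at one instant, but detect every orbit only weakly on time average. A perturbation built from these functionals has a small gain. A delay can nevertheless hold the delayed time at the instants of detection.

For $\ell>0$, let $\calP_\ell$ be the set of continuous $\ell$-periodic functions with values in $[0,\ell/2]$. It is a complete separable metric space under the supremum distance.

\begin{theorem}\label{Thm-loss}
Let $X$ be an $AL$-space and $\omega_0(A)<0$, and assume that $A$ does not satisfy \eqref{D}. Then there is $\ell>0$ such that, for every $\theta>0$, there exist $P\in\calL_+(X)$ and a dense $G_\delta$-set $\mathcal G\subset\calP_\ell$ with the following properties:
\begin{itemize}
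\item[(i)] $r(R(0,A)P)\le\theta$.
\item[(ii)] For every $\tau\in\mathcal G$ there is $x\in X_+$ such that the solution of \eqref{system} with $u=0$ and constant history $x$ satisfies $\Vert z(k\ell)\Vert\ge(3/2)^k$ for all integers $k\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
There are $\ell,c>0$ such that \eqref{D} fails for $\la=0$, $t=2\ell$, $\eps=c$ and every $M$. Since $\Vert T(2\ell)\Vert\le M_0$, for every $\delta>0$ we can therefore find unit vectors $\xi\in X_+$ and $\psi\in X'_+$ with
\begin{align}\label{pulse}
\langle T(2\ell)\xi,\psi\rangle\ge c,\qquad\Vert R'\psi\Vert\le\delta .
\end{align}
Put $K:=16/(c\ell)$. Let $\mathcal S$ be a countable dense subset of $\calP_\ell$ consisting of functions with values in the open interval $(0,\ell/2)$. Choose integers $0\le a_n<n$ and functions $\tau_n\in\mathcal S$, for $n\ge1$, so that every pair in $\{0,1,2,\dots\}\times\mathcal S$ occurs infinitely often as $(a_n,\tau_n)$.

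\emph{Step 1: Recursive choice of orbits, functionals and delays.} We construct unit vectors $\xi_n\in X_+$, each satisfying the first inequality in \eqref{pulse} with some unit functional. The vectors $x_n:=T(\ell)\xi_n$ then obey
\begin{align}\label{size}
c/M_0\le\Vert x_n\Vert\le M_0 .
\end{align}
Take $\xi_0$ from \eqref{pulse} with $\delta=1$. Let $n\ge1$, and suppose that the previous stages are complete.

Put $\sigma_n(s):=s-\tau_n(s)$ and choose $\rho_n\in(0,1/n]$ with $2\rho_n\le\tau_n\le\ell/2-2\rho_n$. By uniform continuity, there are pairwise disjoint closed intervals $I_{n,1},\dots,I_{n,N_n}\subset(\ell/2,\ell)$ of total length $\ell/4$, and points $s_{n,j}\in I_{n,j}$, such that
\begin{align}\label{fine}
|\sigma_n(s)-\sigma_n(s_{n,j})|\le\rho_n,\qquad\Vert T(s)\xi_{a_n}-T(s_{n,j})\xi_{a_n}\Vert\le\frac1n\qquad(s\in I_{n,j}).
\end{align}
The intervals $J_{n,j}:=[\sigma_n(s_{n,j}),\sigma_n(s_{n,j})+\rho_n]$ lie in $[0,\ell]$. Next choose $\delta_n>0$ with
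\begin{align}\label{delta}
\frac{\delta_nM_0(N_1+\dots+N_n)}{\rho_n}\le\frac{c}{2^{n+1}N_n},\qquad KM_0N_n\delta_n\le\frac{\theta}{2^n},
\end{align}
and take $\xi_n,\psi_n$ from \eqref{pulse} with $\delta=\delta_n$.

We now choose times $t_{n,j}\in J_{n,j}$, successively for $j=1,\dots,N_n$, and set
\begin{align*}
y_{n,j}:=T(t_{n,j})x_n,\qquad f_{n,j}:=T(\ell-t_{n,j})'\psi_n .
\end{align*}
Whatever the choice, both are positive and have norm at most $M_0$. By \eqref{pulse} and \eqref{excessive},
\begin{align}\label{read}
\langle y_{n,j},f_{n,j}\rangle\ge c,\qquad\Vert R'f_{n,j}\Vert\le\delta_n .
\end{align}
Order the pairs $(n,j)$ lexicographically, and let $Y_{n,j}$ be the sum of the vectors $y_{m,i}$ with $(m,i)<(n,j)$. Then
\begin{align*}
\frac1{\rho_n}\int_{J_{n,j}}\langle T(\ell-t)Y_{n,j},\psi_n\rangle\,dt\le\frac{\langle RY_{n,j},\psi_n\rangle}{\rho_n}\le\frac{\delta_n\Vert Y_{n,j}\Vert}{\rho_n}.
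\end{align*}
By \eqref{delta}, we can therefore choose $t_{n,j}\in J_{n,j}$ so that
\begin{align}\label{cross}
\langle Y_{n,j},f_{n,j}\rangle\le\frac{c}{2^{n+1}N_n}.
\end{align}

Finally, define $\chi_n(s):=\sigma_n(s)-t_{n,j}$ for $s\in I_{n,j}$. By \eqref{fine}, $|\chi_n|\le2\rho_n$. Extend $\chi_n$ to a continuous $\ell$-periodic function with the same bound. Then $\tilde\tau_n:=\tau_n+\chi_n$ belongs to $\calP_\ell$, and
\begin{align}\label{freeze}
\Vert\tilde\tau_n-\tau_n\Vert_\infty\le\frac2n,\qquad s-\tilde\tau_n(s)=t_{n,j}\quad(s\in I_{n,j}).
\end{align}
This completes stage $n$.

\emph{Step 2: The perturbation.} In lexicographic order the pairs $\alpha=(n,j)$ form a sequence; let $\alpha+1$ denote the successor of $\alpha$. Since $X$ is an $AL$-space, there is $\1\in X'$ with $\langle x,\1\rangle=\Vert x\Vert$ on $X_+$. Thus $0\le f_\alpha\le M_0\1$. The dual lattice is Dedekind complete, so we may define
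\begin{align*}
\bar f_\alpha:=\sup_{\beta\ge\alpha}f_\beta,\qquad g_\alpha:=\bar f_\alpha-\bar f_{\alpha+1}=(f_\alpha-\bar f_{\alpha+1})^+ .
\end{align*}
Then $0\le g_\alpha\le f_\alpha$. By telescoping, every finite sum of the $g_\alpha$ is at most $M_0\1$. Each $\bar f_\alpha$ is the weak$^*$ limit of the increasing sequence of finite suprema. Hence \eqref{read} and \eqref{cross} give
\begin{align}\label{read2}
\langle y_\alpha,g_\alpha\rangle\ge\langle y_\alpha,f_\alpha\rangle-\sum_{\beta>\alpha}\langle y_\alpha,f_\beta\rangle\ge c-\sum_{\beta}\langle Y_\beta,f_\beta\rangle\ge\frac c2 .
\end{align}
Define
\begin{align*}
Px:=K\sum_{n=1}^\infty\sum_{j=1}^{N_n}\langle x,g_{n,j}\rangle\,T(s_{n,j})\xi_{a_n},\qquad x\in X .
\end{align*}
Since $\sum_\alpha\langle|x|,g_\alpha\rangle\le M_0\Vert x\Vert$, the series converges absolutely, and $P$ is positive with $\Vert P\Vert\le KM_0^2$. By \eqref{read} and \eqref{delta},
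\begin{align*}
r(RP)=r(PR)\le\Vert PR\Vert\le KM_0\sum_{n=1}^\infty N_n\delta_n\le\theta .
\end{align*}
This is (i).

\emph{Step 3: The set of delays.} For $\tau\in\calP_\ell$ define $W_\tau\in\calL_+(X)$ by
\begin{align*}
W_\tau x:=\int_{\ell/2}^\ell T(\ell-s)PT(s-\tau(s))x\,ds .
\end{align*}
The map $\tau\mapsto W_\tau x$ is continuous for each $x$. By \eqref{read2}, $Py_{n,j}\ge\frac8\ell T(s_{n,j})\xi_{a_n}$. Together with \eqref{freeze}, this gives
\begin{align*}
W_{\tilde\tau_n}x_n\ge\frac8\ell\sum_{j=1}^{N_n}\int_{I_{n,j}}T(\ell-s)T(s_{n,j})\xi_{a_n}\,ds .
\end{align*}
If $s_{n,j}$ is replaced by $s$, the right-hand side becomes $2x_{a_n}$. By \eqref{fine}, the error has norm at most $2M_0/n$. Thus
\begin{align}\label{link}
\Vert(2x_{a_n}-W_{\tilde\tau_n}x_n)^+\Vert\le2M_0/n .
\end{align}
For integers $a\ge0$ and $m\ge1$, consider the open set
\begin{align*}
O_{a,m}:=\big\{\tau\in\calP_\ell:\ \Vert(2x_a-W_\tau x_n)^+\Vert<1/m\ \text{ for some }n\big\}.
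\end{align*}
By \eqref{link}, it contains $\tilde\tau_n$ for all large $n$ with $a_n=a$. By \eqref{freeze} and the choice of the pairs $(a_n,\tau_n)$, its closure contains $\mathcal S$. Baire's theorem shows that $\mathcal G:=\bigcap_{a,m}O_{a,m}$ is a dense $G_\delta$-set.

\emph{Step 4: Exponential growth.} Fix $\tau\in\mathcal G$, and put $W:=W_\tau$ and $c_0:=c/(2M_0)$. Starting from $w_0:=x_0$, the definition of $\mathcal G$ lets us choose $w_1,w_2,\dots$ among the vectors $x_n$ so that
\begin{align*}
e_k:=(2w_{k-1}-Ww_k)^+\qquad\text{satisfies}\qquad\Vert W^{k-1}\Vert\,\Vert e_k\Vert\le c_0 .
\end{align*}
Since $w_{k-1}\le\frac12Ww_k+\frac12e_k$, induction gives
\begin{align*}
w_0\le2^{-k}W^kw_k+\sum_{i=1}^k2^{-i}W^{i-1}e_i .
\end{align*}
The sum has norm at most $c_0$, whereas $\Vert w_0\Vert\ge2c_0$ by \eqref{size}. Hence $\Vert W^kw_k\Vert\ge2^kc_0$. Again by \eqref{size}, the series
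\begin{align*}
x:=c_0^{-1}\sum_{k=0}^\infty(3/4)^kw_k
\end{align*}
converges in $X_+$. By positivity, $\Vert W^kx\Vert\ge(3/2)^k$.

Let $z$ be the solution with $u=0$ and constant history $x$. We have $s-\tau(s)\ge0$ on $[\ell/2,\ell]$. The periodicity of $\tau$ and Lemma \ref{Lem-basic} therefore give
\begin{align*}
z((k+1)\ell)\ge\int_{\ell/2}^\ell T(\ell-s)Pz(k\ell+s-\tau(s))\,ds\ge Wz(k\ell).
\end{align*}
Thus $z(k\ell)\ge W^kx\ge0$, which proves (ii).
\end{proof}

\begin{remark}
If $\theta<1$, the system just constructed is $eL^q$-ISS for every constant delay, by Theorem \ref{Thm-rate} with $p=1$ and $d=0$. Yet every constant delay in $[0,\ell/2]$, including zero, is a uniform limit of destabilizing delays.
\end{remark}

Combining the two main theorems, we obtain the following characterization.

\begin{corollary}\label{Cor-char}
Let $X$ be an $AL$-space and $\omega_0(A)<0$. Then the following assertions are equivalent:
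\begin{itemize}
\item[(i)] $A$ satisfies \eqref{D}.
\item[(ii)] For every positive Desch--Schappacher perturbation $P$ with $r(R(0,A_{-1})P)<1$, every $L^q$-admissible $B$ and every $h>0$, system \eqref{system} is $eL^q$-ISS uniformly over $\calD_h$.
\item[(iii)] There is $\theta>0$ with the following property. For every $P\in\calL_+(X)$ with $r(R(0,A)P)\le\theta$ there is $h>0$ such that, for each continuous periodic $\tau\in\calD_h$, all solutions with $u=0$ are bounded.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{Thm-robust} gives (i)$\implies$(ii), and (ii)$\implies$(iii) is clear. If (i) fails, then Theorem \ref{Thm-loss} contradicts (iii), because $\mathcal G$ contains delays of arbitrarily small supremum norm.
\end{proof}

\section{Application}\label{Sec:5}
Our first example is the renewal equation of \cite[Sect.~4]{ELLC}, with a variable delay in the birth process:
\begin{align}\label{renewal}
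\begin{cases}
\partial_tz(t,x)+\partial_xz(t,x)=-m(x)z(t,x),&t>0,\ x>0,\\
z(t,0)=\displaystyle\int_0^\infty\beta(x)z(t-\tau(t),x)\,dx+u(t),&t>0 .
\end{cases}
\end{align}
We take $X=L^1(\R_+)$ and $m,\beta\in L^\infty_+(\R_+)$ with $\operatorname{ess\,inf}m>0$. Then $\T$ is the right shift with mortality $m$, and $\omega_0(A)<0$. Put $\Pi(x):=\exp(-\int_0^xm)$. The boundary control operator is $Bu=-uA_{-1}\Pi$. Its input map at time $t$ sends $u$ to the function $\1_{(0,t)}\Pi\,u(t-\cdot)$. Hence $B$ is positive and $L^q$-admissible for all $q\in[1,\infty)$.

Here $P=B\Lambda$ with $\Lambda f=\int_0^\infty\beta f\,dx$, so that $RPf=(\Lambda f)\Pi$. By case (b) of Theorem \ref{Thm-robust}, for any bounded measurable delay, system \eqref{renewal} is $eL^q$-ISS if and only if
\begin{align*}
\int_0^\infty\beta(x)\Pi(x)\,dx<1 .
\end{align*}

This robustness comes from the rank-one structure of the birth process. Indeed, $\psi_n:=\1_{[1,1+1/n]}$ satisfies $\Vert T(1)'\psi_n\Vert\ge e^{-\Vert m\Vert_\infty}$ and $\Vert R'\psi_n\Vert\le1/n$, so \eqref{D} fails. By Theorem \ref{Thm-loss}, the same semigroup is destabilized by suitable delayed source terms of arbitrarily small gain.

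Our second example shows that diffusion alone does not restore robustness. On $X=L^1(\R)$ consider
\begin{align}\label{FP}
\partial_tz=\partial_x^2z+a\,\partial_x(xz)-z+Pz(t-\tau(t))+Bu(t),\qquad a\in\{0,1\}.
\end{align}
In both cases $(e^tT(t))_{t\ge0}$ is a Markov semigroup. Hence \eqref{inverse} holds, and every $P\in\calL_+(X,X_{-1})$ is $L^1$-admissible by \cite[Thm.~2.1]{ELLC}. For constant delays, Proposition \ref{Prop-nec} and Theorem \ref{Thm-rate} show that $eL^q$-ISS is equivalent to $r(RP)<1$.

For $a=0$ the semigroup is analytic. By Theorem \ref{Thm-robust}, the same criterion then holds for every bounded measurable delay.

For $a=1$, Mehler's formula reads
\begin{align*}
(T(t)'\psi)(y)=e^{-t}\,\mathbb E\,\psi\big(e^{-t}y+\sqrt{1-e^{-2t}}\,Z\big),
\end{align*}
where $Z$ is a standard Gaussian variable. Let $\psi_n:=\1_{[n-1,n+1]}$. Evaluating the continuous function $T(1)'\psi_n$ at $y=en$ gives $\Vert T(1)'\psi_n\Vert\ge e^{-1}\,\mathbb P(|Z|\le1)$.

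To estimate $R'\psi_n$, take a smooth nondecreasing $V\ge0$ whose derivative equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_n:=V(\cdot-n)$. Dynkin's formula gives $R'(V_n-\partial_y^2V_n+y\,\partial_yV_n)=V_n$. For $n>2$ we have
\begin{align*}
V_n-\partial_y^2V_n+y\,\partial_yV_n\ge(n-2)\psi_n-\Vert\partial_y^2V\Vert_\infty .
\end{align*}
Since $R'$ is positive and $R'\1=\1$, it follows that
\begin{align*}
\Vert R'\psi_n\Vert\le\frac{\Vert V\Vert_\infty+\Vert\partial_y^2V\Vert_\infty}{n-2}\longrightarrow0 .
\end{align*}
Thus \eqref{D} fails. By Theorem \ref{Thm-loss}, there are bounded positive operators $P$ of arbitrarily small gain for which \eqref{FP} with $a=1$ has exponentially growing solutions under arbitrarily small periodic delays.

\section{Conclusion}
For positive systems in infinite dimensions, the small-gain condition does not by itself guarantee ISS under time-varying delays. It does so for all positive Desch--Schappacher perturbations when the dual inverse estimate \eqref{D} holds. Among exponentially stable positive semigroups on $AL$-spaces, it does so only then. On $L^p$-spaces, a bound $d<1$ on the rate of increase of the delay leads to the optimal universal threshold $(1-d)^{1/p}$. The construction in Theorem \ref{Thm-loss} uses the $AL$-structure only to show that $P$ is well defined and bounded. Whether \eqref{D} is also necessary on $L^p$ for $1<p<\infty$ remains open.

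\end{document}
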